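# The critical mixed regularity for solving Hamilton-Jacobi-Bellman equations on sparse grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much mixed regularity a value function needs for its Hamilton-Jacobi-Bellman equation to be solvable at a rate independent of the dimension $d$. The coefficients are bounded and Lipschitz, the diffusion may degenerate, and the Hamiltonian is $C^{1,\alpha}$ in the solution and its derivatives, with $0<\alpha\le1$. The data are accessed pointwise, and a minimization over the control at one point counts as one operation. The critical order is $r^*=2+2/\alpha$, or $r^*=1+1/\alpha$ if the volatility is not controlled. For mixed regularity $r\ge r^*$, a deterministic sparse grid scheme reaches accuracy $\epsilon$ on $[-1,1]^d$ at cost $C\epsilon^{-13}$. The constant depends on $d$. It is polynomial in $d$ if $r>r^*$ and the value function is a sum of functions of a bounded number of variables. For $r<r^*$ there is $\kappa>0$ such that, when $d\ge2$ and $\epsilon\le d^{-1/\kappa}$, every algorithm needs $\epsilon^{-\kappa d}$ evaluations in the worst case. This holds for randomized algorithms, and even when the value function is a sum of functions of one variable.

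## 1 Introduction

We study the cost of solving

$$
\partial_tv=\inf_{a\in A}\{L_av+f_a\}\ \text{ in }(0,1]\times\mathbf R^d,\qquad v(0,\cdot)=g, \tag{1}
$$

where

$$
L_au=\tfrac12\operatorname{tr}(\sigma_a\sigma_a^TD^2u)+b_a\cdot Du+c_au .
$$

The coefficients depend on $(t,x)$, and the $d\times d$ matrix $\sigma_a$ may be singular. After a reversal of time, the viscosity solution $v$ is the minimal expected cost of a controlled diffusion with drift $b_a$, volatility $\sigma_a$, discount rate $-c_a$, running cost $f_a$ and terminal cost $g$.

The Semi-Lagrangian schemes of Camilli and Falcone [5] and of Debrabant and Jakobsen [7] are monotone, and so they converge [2]. They use full grids, and accuracy $\epsilon$ costs $\epsilon^{-O(d)}$. A function with bounded mixed derivatives of order $r$, however, is represented on a sparse grid by $\epsilon^{-1/r}$ values, up to logarithms [4].

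Bokanowski, Garcke, Griebel and Klompmaker [3] used such grids in Semi-Lagrangian schemes for first order equations. Warin [14] extended the method to (1), with linear, quadratic and cubic interpolators, and obtained good results up to dimension 5. Sparse grid interpolation is not monotone. The error bound of [14] assumes that the surpluses at all omitted points of the full grid are small, and it contains the number of these points. It does not show that a solution with mixed regularity can be *computed* at a rate independent of $d$.

Other results concern special equations. Kang and Wilcox [9] treat deterministic problems by following characteristics from the points of a sparse grid. Chassagneux, Chen, Frikha and Zhou [6] obtain an exponent independent of $d$ for periodic, uniformly parabolic, semilinear equations under a smallness condition. Nonlinear Monte Carlo methods have polynomial cost for classes of semilinear heat equations [17].

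We answer the question for (1) when the Hamiltonian is $C^{1,\alpha}$. Put $\nu=1$ if the volatility is not controlled and $\nu=2$ in general, and let

$$
r^*=\nu\Big(1+\frac1\alpha\Big).
$$

**For bounded Lipschitz data accessed pointwise, the solutions with mixed regularity $r$ can be computed at a rate independent of $d$ if and only if $r\ge r^*$.**

- For $r\ge r^*$, endpoint included, we give a deterministic scheme of cost $O(\epsilon^{-7})$ for $\nu=2$ and $O(\epsilon^{-13})$ for $\nu=1$ (Theorem 1). It needs no ellipticity, no periodicity and no mixed regularity of the coefficients. If $r>r^*$ and $v$ has bounded effective dimension, the cost is also polynomial in $d$.
- For $r<r^*$ and $\epsilon\le d^{-1/\kappa}$, computing the single number $v(1,0)$ takes $\epsilon^{-\kappa d}$ evaluations in the worst case, already for effective dimension one (Theorem 2).

The linear, quadratic and cubic interpolators of [14] correspond to $r=2,3,4$. For a $C^{1,1}$ Hamiltonian, the first of these classes is exactly what drift control requires. With controlled volatility, the first two suffer from the curse of dimensionality, and the cubic class is exactly critical.

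The value of $r^*$ has a short explanation. An error $e$ on the values gives an error $e^{1-\nu/r}$ on the derivatives of order $\nu$. A control chosen from these derivatives loses $e^{(1+\alpha)(1-\nu/r)}$ per unit of time. The equation $e'=e^{(1+\alpha)(1-\nu/r)}$ has only the trivial solution starting from zero precisely when $r\ge r^*$. Our lower bound turns the failure of this uniqueness into exponentially many problems that are hard to tell apart.

Several ingredients are known.

- Evaluating the policy already computed, instead of iterating an interpolated value, is the principle of [11] and [1].
- The quadratic loss of a greedy control underlies the analyses of [12] and [8]. Balancing it against a loss of derivatives recalls the Nash-Moser method.
- We prune trees by the recombination of Litterer and Lyons [10].
- The closest lower bounds are those of [15, 16], for Markov decision processes whose value lies in a known linear space. We take from them the idea of a hidden parameter whose effect grows from a tiny size over the horizon. They involve no spatial regularity and no critical exponent.
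- Our Hamiltonian is built from prescribed jets by duality, as in smooth convex interpolation [13].

Section 2 gives the assumptions and the time step, and Section 3 the interpolation estimates. Sections 4 and 5 construct and analyze the scheme. Section 6 builds the hard test cases.

## 2 Regularity assumptions and Semi-Lagrangian step

Vectors carry the Euclidean norm and matrices the operator norm. We fix $K\ge2$ and set

$$
|w|_1=\sup|w|+\sup\frac{|w(t,x)-w(t',x')|}{|x-x'|+|t-t'|^{1/2}} .
$$

**Assumption 1.** For all $a$, the norms $|g|_1,|\sigma_a|_1,|b_a|_1,|c_a|_1,|f_a|_1$ are at most $K$.

Then (1) has a unique bounded viscosity solution, and bounded sub- and supersolutions satisfy the comparison principle [7].

The case $\nu=1$ is that of a matrix $\sigma_a=\sigma$ independent of $a$. In that case we put $L^0u=\frac12\operatorname{tr}(\sigma\sigma^TD^2u)$. For $\nu=2$ we put $L^0=0$. Let $Ju$ be the vector of the space derivatives of $u$ of order $0$ to $\nu$. Such jets carry the norm $\|z\|=\sum_\beta|z_\beta|$. Writing $L_au=L^0u+\Lambda_a\cdot Ju$, equation (1) becomes

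$$
\partial_tv=L^0v+H(t,x,Jv),\qquad H(t,x,z)=\inf_{a\in A}\{\Lambda_a(t,x)\cdot z+f_a(t,x)\}.
$$

**Assumption 2.** For some $\alpha\in(0,1]$ and all $t,x,z,z'$,

$$
2H(t,x,z)-H(t,x,z+z')-H(t,x,z-z')\le K\|z'\|^{1+\alpha}.
$$

Since $H$ is concave in $z$, this is a $C^{1,\alpha}$ bound in $z$. It holds with $\alpha=1$ and a suitable $K$ if $A$ is convex, $\Lambda_a$ is affine and Lipschitz in $a$, and $f_a$ is strongly convex in $a$, uniformly in $(t,x)$.

Write $r=P+\gamma$, with $P\ge0$ an integer and $0<\gamma\le1$. Let $\nabla_{i,h}u(x)=u(x+he_i)-u(x)$. The mixed Hölder norm is

$$
\|u\|_{(r)}=\sup\Big\|\Big(\prod_{i\in S}h_i^{-\gamma}\nabla_{i,h_i}\Big)\partial^\beta u\Big\|_\infty ,
$$

where the supremum runs over $|\beta|_\infty\le P$, $S\subset\{1,\dots,d\}$ and $h_i>0$. It bounds every $\partial^\beta u$ with $|\beta|_\infty\le r$. For integer $r$ it is the usual norm of bounded mixed derivatives.

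A function has *effective dimension* $s$ if it is a sum of continuous functions of at most $s$ variables each. Here $1\le s\le d$, and $s=d$ is no restriction.

**Assumption 3.** For all $t$, $\|v(t,\cdot)\|_{(r)}\le K$ and $v(t,\cdot)$ has effective dimension $s$.

A *call* at $(t,x)$ reveals $g(x)$ and the whole map $a\mapsto(\sigma_a,b_a,c_a,f_a)(t,x)$. Our lower bounds count calls only. Our scheme uses a call either to read $g$, or to minimize $\Lambda_a\cdot z+f_a$ within a tolerance and read the coefficients at the chosen control. Its *cost* is the number of calls plus the number of operations on real numbers.

For a step $h=1/M$ and dates $t_k=kh$, the Camilli-Falcone step with a fixed control is

$$
S_a^kw(x)=\frac{1+hc_a}{2d}\sum_{i=1}^d\sum_{\pm}w\big(x+hb_a\pm\sqrt{hd}\,\sigma_a^i\big)+hf_a . \tag{2}
$$

Here $\sigma_a^i$ is the $i$-th column of $\sigma_a$, and the coefficients are taken at $(t_k,x)$. We always have $K\sqrt{hd}\le1$, so the weights are positive.

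In Sections 3 to 5, Assumptions 1 to 3 hold and $r\ge r^*$. In particular $r\ge2\nu$ and $P\ge\nu$. The constants $C$ there, including those in $O(\cdot)$, are *moderate*: they are at most $C_0d^{C_0}$, where $C_0$ depends only on $\nu,\alpha,r,s,K$.

## 3 Sparse grids interpolation

For $u:\mathbf R\to\mathbf R$, let $U_0u=u(0)$. For $l\ge1$, let $U_lu$ be, on each cell $2^{1-l}[i,i+1]$, the polynomial of degree $P$ that interpolates $u$ at $P+1$ equidistant points, ends included. Put $\Delta_0=U_0$ and $\Delta_l=U_l-U_{l-1}$.

For a multi-level $\underline l$, put $\Delta_{\underline l}=\Delta_{l_1}\otimes\dots\otimes\Delta_{l_d}$ and $|\underline l|=\sum_il_i$. Let $\mathcal L$ be the set of multi-levels with at most $s$ nonzero entries. The interpolator is

$$
I_nu=\sum_{\underline l\in\mathcal L,\ |\underline l|\le n}\Delta_{\underline l}u .
$$

Its derivatives are taken cell by cell, and from the right on the edges of cells.

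For an integer $D\ge1$, let $\Omega_D=[-D,D]^d$. On $\Omega_D$, the function $I_nu$ depends only on the values of $u$ on a grid $\Gamma_{n,D}\subset\Omega_D$, which increases with $n$ and $D$. It lies in the span $V_{n,D}$ of the nodal functions of the tensor grids involved. The numbers of points and of nodal functions are both at most

$$
CD^s(n+1)^s2^n. \tag{3}
$$

The next estimates are of classical type [4]. The absence of logarithms in the bounds on $J$ is what lets us reach $r=r^*$.

**Lemma 1.** *Let $u$ have effective dimension $s$ and $\|u\|_{(r)}\le2K$. Then, on $\mathbf R^d$,*

$$
|u-I_nu|\le C(n+1)^s2^{-rn},\qquad \|J(u-I_nu)\|\le C2^{-(r-\nu)n}. \tag{4}
$$

*If $|e|\le1$ on $\Gamma_{n,D}$, then, in the interior of $\Omega_D$,*

$$
|I_ne|\le C(n+1)^s,\qquad \|JI_ne\|\le C2^{\nu n}. \tag{5}
$$

*Proof.* For $\underline l\in\mathcal L$, the operator $\Delta_{\underline l}$ is bounded by $C$ in the uniform norm. Markov's inequality on each cell gives

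$$
\sup\|J\Delta_{\underline l}e\|\le C2^{\nu|\underline l|_\infty}\sup|\Delta_{\underline l}e| .
$$

At most $C(j+1)^s$ elements of $\mathcal L$ have $|\underline l|\le j$. Moreover,

$$
\sum_{\underline l\in\mathcal L,\ |\underline l|=j}2^{\nu|\underline l|_\infty}\le C2^{\nu j}. \tag{6}
$$

Indeed, fix $s$ coordinates containing the support of $\underline l$, and fix the position of the largest entry. The summand is $2^{\nu j}$ times the product of $2^{-\nu l_i}$ over the other entries, and each geometric series is at most 2. These facts give (5).

Let $l\ge2$. On a cell of $U_{l-1}$, the one-dimensional increment $\Delta_lu$ is a linear function of $2P+1$ values of $u$ with spacing $2^{1-l}/P$. It vanishes when these values come from a polynomial of degree $P$. It is therefore a combination, with bounded coefficients, of their differences of order $P+1$.

A difference of order $P+1$ and step $h$ is an integral over $[0,h]^P$ of first differences of the $P$-th derivative. Applying this in each direction with $l_i\ge2$ gives $\|\Delta_{\underline l}u\|_\infty\le C2^{-r|\underline l|}$ for $\underline l\in\mathcal L$. For $\underline l\notin\mathcal L$ we have $\Delta_{\underline l}u=0$, since $\Delta_l$ annihilates constants when $l\ge1$.

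Finally, $\sum_{|\underline l|_\infty\le j}\Delta_{\underline l}u$ is the full grid interpolant. It converges uniformly to $u$ together with its jet, because $u\in W^{\nu+1,\infty}$ and $P\ge\nu$. Summing over $|\underline l|>n$ and using (6) gives (4). ∎

## 4 Recombined Semi-Lagrangian trees

We will use the interpolant only to choose controls. The value at a grid point will be the cost of these controls along the tree generated by (2). The error is then governed by the loss

$$
G_a(t,x)=\Lambda_a\cdot Jv+f_a-H(t,x,Jv)\ \ge0 .
$$

**Lemma 2.** *Let $0<\delta\le1$ and $h\le\delta^{4-\nu}$. Let $\bar v$ be the mollification of $v$ in space by a product kernel of width $\delta$. Then $v$ is $C$-Lipschitz in time, $|\bar v-v|\le C\delta$, and for all $a,k,x$,*

$$
S_a^k\bar v(t_k,\cdot)(x)=\bar v(t_{k+1},x)+hG_a(t_k,x)+O(h\delta). \tag{7}
$$

*Proof.* Let $u$ be a mollification of $v(t_0,\cdot)$. Since $r\ge2$, we have $|L_au+f_a|\le C$. Let $\psi'=C+K\psi$, with $\psi(t_0)=\|u-v(t_0,\cdot)\|_\infty$. Then $u+\psi$ and $u-\psi$ are a super- and a subsolution. Comparison, with a width tending to zero, gives $|v(t,\cdot)-v(t_0,\cdot)|\le C(t-t_0)$.

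So $\partial_tv$ and $D^2v$ are bounded. Hence $v$ has a parabolic Taylor expansion of order two almost everywhere, and it satisfies (1) almost everywhere.

Apply Lemma 1 to $u=v(t,\cdot)-v(t',\cdot)$. Since $r\ge2\nu$,

$$
\|Ju\|\le C\big(2^{\nu n}|t-t'|+2^{-\nu n}\big)\quad\text{for all }n .
$$

Optimizing $n$ shows that $Jv$ is $\frac12$-Hölder in time. It is Lipschitz in space because $r\ge\nu+1$. Thus $F=H(\cdot,\cdot,Jv)$ satisfies $|F|_1\le C$, and $J\bar v=Jv+O(\delta)$.

As $\sigma$ is Lipschitz and $D^2v$ is bounded, mollifying the equation gives $\partial_t\bar v=L^0\bar v+F+O(\delta)$. On $[t_k,t_{k+1}]$, the function $F$ varies by at most $C\sqrt h\le C\delta$. For $\nu=1$, the term $L^0\bar v$ varies by at most $C(\sqrt h+h\delta^{-2})\le C\delta$. Therefore

$$
\bar v(t_{k+1},x)=\big[\bar v+h(L^0\bar v+F)\big](t_k,x)+O(h\delta).
$$

The space derivatives of $\bar v$ up to order four are $O(\delta^{2\nu-4})$. The odd Taylor terms in (2) cancel, so

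$$
S_a^k\bar v(t_k,\cdot)(x)=\big[\bar v+h(L^0\bar v+\Lambda_a\cdot J\bar v+f_a)\big](t_k,x)+O(h^2\delta^{2\nu-4}).
$$

Since $h\delta^{2\nu-4}\le\delta$, subtraction gives (7). ∎

**Lemma 3.** *If $a$ attains the infimum in $H(t,x,z)$ within $\delta$, and $\rho=\|z-Jv(t,x)\|$, then*

$$
G_a(t,x)\le2\delta+C\min(\rho,\rho^{1+\alpha}).
$$

*Proof.* The function $\Phi(z)=\Lambda_a\cdot z+f_a-H(z)$ is nonnegative. With $z'=Jv-z$,

$$
G_a\le\Phi(z+z')+\Phi(z-z')=2\Phi(z)+2H(z)-H(z+z')-H(z-z').
$$

We conclude by Assumption 2 and by the Lipschitz continuity of $H$ in $z$. ∎

The tree is kept small by the constructive form of Carathéodory's theorem [10].

**Lemma 4.** *Consider $N$ functions, one of which is the constant 1, and a positive measure with at most $2dN$ atoms. From the values of the functions at the atoms, one computes in $O(dN^3)$ operations a positive measure on at most $N$ of these atoms that gives the functions the same integrals.*

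*Proof.* Take $N+k$ atoms, with $1\le k\le N$. Gaussian elimination gives $k$ independent vectors in the kernel of the matrix of values. The entries of each vector sum to zero, so some entry is positive. Subtract from the weights the largest multiple of the first vector that keeps them nonnegative. This removes an atom at which the vector is positive. Use the first vector to cancel that entry in the others, and repeat. We remove $k$ atoms in $O(N^3)$ operations, and $2d$ such rounds suffice. ∎

We will preserve the integrals of a sparse grid space. The cost of a suboptimal feedback need not be regular at all. This does no harm, because (7) requires us to integrate only $\bar v$ accurately.

## 5 Discretized scheme and convergence analysis

### 5.1 The adapted levels and the algorithm

Put

$$
\omega=(1+\alpha)\Big(1-\frac\nu r\Big)-1=\alpha\Big(1-\frac{r^*}r\Big)\ge0 .
$$

The scheme depends on a tolerance $\eta\in(0,1)$ and on a moderate constant $C_*\ge K\sqrt d$, fixed in the proof below. Define

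$$
e_1(t)=\eta\exp\big(-2C_*\eta^\omega(1-t)\big),\qquad e_2(t)=\eta\exp\big(-2C_*(1-t)\big),
$$

$$
\delta=\frac{e_1(0)}{2C_*},\qquad M=\lceil\delta^{\nu-4}\rceil,\qquad \bar D=\Big\lceil\log\frac{2C_*}{e_2(0)}\Big\rceil .
$$

For $1\le D\le\bar D$, let $n_{k,D}$ be the least integer $n\ge0$ with

$$
2^{-rn}\le\tau_{k,D}:=e_1(t_k)+e^De_2(t_k).
$$

The level thus decreases with time and with the distance to the origin, as the expected error grows. All values are computed on $\Gamma=\Gamma_{n_{0,1},\bar D}$, which contains every $\Gamma_{n_{k,D},D}$.

Let $\bar n\ge0$ be the least integer with $(\bar n+1)^s2^{-r\bar n}\le h\delta$. Note that $\bar n\ge n_{0,1}$. Finally, let $W(x)=\sum_i\cosh x_i$.

Suppose that values $\hat v_k$ are known on $\Gamma$. For $|x|_\infty<\bar D$, put $D=\lfloor|x|_\infty\rfloor+1$. We denote by $a_k(x)$ a control that attains within $\delta$ the infimum in

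$$
H\big(t_k,x,JI_{n_{k,D}}\hat v_k(x)\big).
$$

**Algorithm 1.** Set $\hat v_0=g$ on $\Gamma$. For $j=1,\dots,M$ and each $y\in\Gamma$, let $\mu_j$ be the unit mass at $y$. Then, for $k=j-1,\dots,0$:

1. Discard the atoms of $\mu_{k+1}$ with $|x|_\infty\ge\bar D$.
2. Recombine the rest by Lemma 4, preserving the integrals of $W$ and of the functions of $V_{\bar n,\bar D}$. Call the result $\mu'_{k+1}$.
3. Replace each atom $x$ of $\mu'_{k+1}$ by the $2d$ points of (2) for $a=a_k(x)$, multiplying its weight by $(1+hc_a)/(2d)$. Call the result $\mu_k$.

After this loop, set

$$
\hat v_j(y)=\int g\,d\mu_0+h\sum_{k<j}\int f_{a_k(x)}(t_k,x)\,\mu'_{k+1}(dx).
$$

The output on $\Omega_1$ is $\tilde v(t,\cdot)=I_{n_{k,1}}\hat v_k$, with $k=\lfloor t/h\rfloor$.

### 5.2 Convergence rate

**Theorem 1.** *Let Assumptions 1 to 3 hold with $r\ge r^*$, and let*

$$
p>8-2\nu+\frac{16-3\nu}{r}.
$$

*For every $\epsilon\in(0,1)$, Algorithm 1 with a suitable $\eta$ gives $|\tilde v-v|\le\epsilon$ on $[0,1]\times[-1,1]^d$, at cost at most $\bar C\epsilon^{-p}$. The constant $\bar C$ depends only on $d,\nu,\alpha,r,K,p$.*

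*If $r>r^*$, then $\bar C\le C_0d^{C_0}$, where $C_0$ depends only on $\nu,\alpha,r,s,K,p$.*

One can always take $p=7$ for $\nu=2$ and $p=13$ for $\nu=1$.

*Proof.* We show by induction on $j$ that

$$
|\hat v_j(y)-v(t_j,y)|\le e_1(t_j)+e_2(t_j)W(y),\qquad y\in\Gamma. \tag{8}
$$

This is clear for $j=0$. Assume it for all $k<j$.

*Loss of the feedback.* Fix $k<j$ and $|x|_\infty<\bar D$. Put $D=\lfloor|x|_\infty\rfloor+1$, $\tau=\tau_{k,D}$ and $n=n_{k,D}$. Since $W\le de^D$ on $\Omega_D$, the error of $\hat v_k$ on $\Gamma_{n,D}$ is at most $d\tau$. Lemma 1 gives

$$
\|JI_n\hat v_k(x)-Jv(t_k,x)\|\le C\big(2^{\nu n}\tau+2^{-(r-\nu)n}\big).
$$

If $\tau<1$, then $\tau^{-1/r}\le2^n\le2\tau^{-1/r}$, and the right side is at most $C\tau^{1-\nu/r}$. If $\tau\ge1$, then $n=0$, and it is at most $C\tau$.

By Lemma 3, the loss is at most $2\delta+C\min(\tau,\tau^{1+\omega})$. We use the bound $\tau^{1+\omega}$ when $e_1(t_k)$ is the larger term of $\tau$, and the bound $\tau$ otherwise. As $e^D\le2eW(x)$, we obtain

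$$
0\le G_{a_k(x)}(t_k,x)\le C\big(\delta+\eta^\omega e_1(t_k)+e_2(t_k)W(x)\big). \tag{9}
$$

*Size of the measures.* All masses are at most $e^K$. We have $\cosh u\le1+u^2$ for $|u|\le1$, and $K\sqrt{hd}\le1$. Hence, for each coordinate $m$,

$$
\frac1{2d}\sum_{i,\pm}\cosh\big(x_m+hb_m\pm\sqrt{hd}\,\sigma_{mi}\big)\le e^{Kh}(1+K^2h)\cosh x_m .
$$

So Step 3 multiplies the integral of $W$ by at most $e^{(2K+K^2)h}$. Step 2 preserves it, and Step 1 removes from it the contribution of the discarded atoms. It follows that $\int W\,d\mu'_{k+1}\le CW(y)$, and that the sum of all discarded contributions is at most $CW(y)$. A discarded atom has $W\ge e^{\bar D}/2$. The total discarded mass is therefore at most $Ce^{-\bar D}W(y)$.

*Error on the value.* Write $\bar v_k=\bar v(t_k,\cdot)$. Integrating (7) against $\mu'_{k+1}$ gives

$$
\int\bar v_k\,d\mu_k+h\int f_{a_k}\,d\mu'_{k+1}=\int\bar v_{k+1}\,d\mu'_{k+1}+h\int G_{a_k}\,d\mu'_{k+1}+O(h\delta).
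$$

Summing over $k$, and using $|\bar v-v|\le C\delta$ at both ends,

$$
\hat v_j(y)-v(t_j,y)=\sum_{k<j}\int\bar v_{k+1}\,d(\mu'_{k+1}-\mu_{k+1})+h\sum_{k<j}\int G_{a_k}\,d\mu'_{k+1}+O(\delta).
$$

In the first sum, the discarded atoms contribute $O(e^{-\bar D}W(y))$. Each recombination is exact on $I_{\bar n}\bar v_{k+1}$. Mollification preserves Assumption 3, so by (4) each recombination contributes $O(h\delta)$. We use (9) in the second sum. Since $e_1$ and $e_2$ increase,

$$
|\hat v_j(y)-v(t_j,y)|\le C_1\Big(\delta+\eta^\omega\!\int_0^{t_j}\!e_1\Big)+C_1\Big(e^{-\bar D}+\int_0^{t_j}\!e_2\Big)W(y).
$$

The constant $C_1$ is moderate and does not depend on $C_*$ or $\eta$. Fix $C_*\ge C_1$. Then $C_1\delta$ and $C_1\eta^\omega\int_0^{t_j}e_1$ are each at most $e_1(t_j)/2$. Likewise $C_1e^{-\bar D}$ and $C_1\int_0^{t_j}e_2$ are each at most $e_2(t_j)/2$. This proves (8).

From (8), Lemma 1 and the Lipschitz continuity of $v$ in time,

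$$
|\tilde v-v|\le C\eta\log^s(2/\delta)\quad\text{on }[0,1]\times\Omega_1. \tag{10}
$$

*Cost.* We count up to moderate constants and powers of $\log(2/\delta)$ whose exponents depend only on $s$. We have $\bar D\le C\log(2/\delta)$. By (3), the grid $\Gamma$ has at most $\delta^{-1/r}$ points, and the recombination uses at most $N=(h\delta)^{-1/r}$ functions. One pass through Steps 1 to 3 costs $N^3$, including the evaluations of the interpolants. There are at most $M^2\,\#\Gamma$ passes. The total is $\delta^{-p_0}$, where

$$
p_0=2(4-\nu)+\frac{1+3(5-\nu)}r<p .
$$

The ratio $\eta/\delta=2C_*\exp(2C_*\eta^\omega)$ is bounded independently of $\eta$. Take $\eta=\epsilon^{1+\iota}/C_2$, with $\iota>0$ small and $C_2$ large. This absorbs the logarithms in (10) and in the cost, and proves the first statement.

If $r>r^*$, then $\omega>0$, and we also require $C_2\ge(2C_*)^{1/\omega}$. Then $\eta/\delta\le2eC_*$, so $C_2$ and $\bar C$ can be taken polynomial in $d$. ∎

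## 6 Test cases of exponential cost

We say that an algorithm *solves* a class of problems with accuracy $\epsilon$ if, on each problem of the class, it returns $v(1,0)$ within $\epsilon$ with probability at least $2/3$. It may be randomized and may choose its calls adaptively. We bound its worst-case number of calls from below.

### 6.1 Below the critical regularity

**Theorem 2.** *Let $\nu\in\{1,2\}$, $0<\alpha\le1$ and $0<r<r^*$. There is $\kappa=\kappa(\nu,\alpha,r)>0$ with the following property. For $d\ge2$ and $0<\epsilon\le d^{-1/\kappa}$, an algorithm that solves with accuracy $\epsilon$ the problems satisfying Assumptions 1 to 3 with $s=1$ needs at least $\epsilon^{-\kappa d}$ calls.*

We first construct many candidate solutions $v^\theta$, whose derivatives of order $\nu$ display the label $\theta$ at most points. We then build one Hamiltonian for which each $v^\theta$ solves the equation outside a set $E_\theta$. A reward supported in $E_\theta$ makes $v^\theta$ an exact solution, and each point lies in few of these sets.

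*Proof.* **Parameters.** Since $(1+\alpha)(r^*-\nu)=r^*\ge2$, we can choose $R\in(r,r^*)$ with

$$
1<(1+\alpha)(R-\nu)<R .
$$

Choose an integer $\ell$ so large that, with $N=(1+\alpha)(\ell(R-\nu)+3)$,

$$
\ell(R-r)\ge r+2,\qquad \ell+8\le N\le\ell R-3,\qquad \alpha\ell(R-\nu)\ge4. \tag{11}
$$

From now on, $c$ and $C$ depend only on $\nu,\alpha,r$.

Let $Q\ge Q_0$ be an integer, where $Q_0$ is a large absolute constant. Let $Z=Z_0dQ$, where the integer $Z_0=Z_0(\nu,\alpha,r)$ is fixed last. For $t\in(0,1]$ put

$$
\xi=t/Z,\qquad B=\xi^{\ell(R-\nu)+3},\qquad\text{so that } B^{1+\alpha}=\xi^N .
$$

Each of $d$, $Q$ and $1/t$ is at most $1/\xi$. Any quantity $C\xi$ is as small as we wish when $Z_0$ is large.

**Labels.** Let $q=\lfloor d/2\rfloor$. We choose a set $\Theta\subset\{0,\dots,Q-1\}^q$ in which two distinct words agree in fewer than $q/4$ positions. In Gilbert's greedy construction, each chosen word excludes at most $2^qQ^{3q/4}$ words. Dropping one word if necessary, we get a set of even size with

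$$
\#\Theta\ge2^{-q-1}Q^{q/4}. \tag{12}
$$

Give the sign $\varsigma_\theta=1$ to half of the words and $\varsigma_\theta=-1$ to the others. Define $z^\theta\in[0,1]^{2q}$ by

$$
(z^\theta_{2i-1},z^\theta_{2i})=\big(\cos(\theta_i/Q),\ \sin(\theta_i/Q)\big).
$$

**Profiles.** Fix a smooth $\varphi\ge0$ with integral 1 and support in $(-1,1)$. Let $\rho$ be the 1-periodic function of mean zero with

$$
\rho^{(\nu)}(y)=-1+Q\sum_{k\in\mathbf Z}\varphi(Q(y-k)).
$$

Then $|\rho^{(l)}|\le C_lQ^l$ for all $l\ge0$.

Fix a smooth $\chi\ge0$ with support in $(\frac12,2)$ and $\sum_{j\ge0}\chi(2^jt)=1$ on $(0,1]$. With $\lambda_j=(2^jZ)^\ell$ and $u\in\{0,\dots,Q-1\}$, put

$$
\phi_u(t,y)=\sum_{j\ge0}\chi(2^jt)\,\lambda_j^{-R}\rho\Big(\lambda_jy-\frac uQ\Big),\qquad m(t)=\sum_{j\ge0}\chi(2^jt)\,\lambda_j^{\nu-R}.
$$

When $2^jt\in(\frac14,4)$, the frequency $\lambda_j$ is comparable to $\xi^{-\ell}$. Hence

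$$
|\partial_t^k\partial_y^l\phi_u|\le C_{k,l}\,\xi^{\ell R-k-(\ell+1)l},\qquad m\ge cB\xi^{-3}. \tag{13}
$$

Let $\chi_1$ be a fixed Lipschitz function with values in $[0,1]$, equal to 1 on $[\frac12,2]$ and to 0 outside $(\frac14,4)$. Let $\chi_2(y)=\min\{1,(2-Q\operatorname{dist}(y,\mathbf Z))^+\}$. Put

$$
\pi_u(t,y)=\prod_{j\ge0}\Big(1-\chi_1(2^jt)\,\chi_2\Big(\lambda_jy-\frac uQ\Big)\Big).
$$

At a given $t$, at most four factors differ from 1. These cutoffs have three properties.

- **(a)** We have $\partial_y^\nu\phi_u\ge-m$, with equality wherever $\pi_u\ne0$.
- **(b)** At a given $(t,y)$, at most 16 symbols $u$ have $\pi_u<1$, since each of the four factors affects at most four symbols.
- **(c)** The first derivatives of $\pi_u$ are at most $C\xi^{-\ell-1}$.

**Candidate solutions.** Set $v^\theta(0,\cdot)=0$ and, for $t>0$,

$$
v^\theta(t,x)=\varsigma_\theta\int_0^t(\tau/Z)^N\,d\tau+\sum_{i=1}^q\Big(z^\theta_{2i-1}\phi_{\theta_i}(t,x_{2i-1})+z^\theta_{2i}\phi_{\theta_i}(t,x_{2i})\Big).
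$$

This function has effective dimension one. We use (11) and (13), and interpolate between integer orders when $r$ is not an integer. For large $Z_0$ we obtain

$$
\|v^\theta(t,\cdot)\|_{(r)}\le\xi^N+Cd\,\xi^{\ell R-(\ell+1)r}\le C\xi\le1, \tag{14}
$$

$$
|\partial_tv^\theta|\le\xi^N+Cd\,\xi^{\ell R-1}\le2B^{1+\alpha}, \tag{15}
$$

$$
\varsigma_\theta v^\theta(1,0)\ge\frac{Z^{-N}}{N+1}-CdZ^{-\ell R}>Z^{-N-1}. \tag{16}
$$

The condition $R<r^*$ enters here, through $N\le\ell R-3$.

**Separation of the jets.** Let $M^\theta=(\partial_{x_i}^\nu v^\theta)_{i\le2q}$. Define weights $w_i^\theta$ and a feedback $a^\theta(t,x)\in[0,1]^{2q}$ by

$$
w_i^\theta=\pi_{\theta_i}(t,x_{2i-1})\,\pi_{\theta_i}(t,x_{2i}),\qquad (a^\theta_{2i-1},a^\theta_{2i})=w_i^\theta\,(z^\theta_{2i-1},z^\theta_{2i}).
$$

Let $E_\theta$ be the set of points $(t,x)$, with $t>0$, at which $w_i^\theta<1$ for at least $q/2$ indices $i$.

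A word $\theta$ with $(t,x)\in E_\theta$ is determined by these indices and by its symbols there, because two words cannot agree in $q/2$ positions. By (b), each position is either left out or filled in one of at most 32 ways. Thus

$$
\text{each point belongs to at most }33^q\text{ of the sets }E_\theta. \tag{17}
$$

Let $t>0$, $(t,x)\notin E_\theta$ and $\theta'\ne\theta$. By (a), $M^{\theta'}\ge-mz^{\theta'}$ componentwise, and $M_i^\theta=-mz_i^\theta$ wherever $a_i^\theta\ne0$. More than $q/4$ indices have both $w_i^\theta=1$ and $\theta_i\ne\theta_i'$. Since $1-\cos y\ge y^2/3$ for $|y|\le1$,

$$
a^\theta\cdot(M^{\theta'}-M^\theta)\ge m\sum_{i=1}^qw_i^\theta\Big(1-\cos\frac{\theta_i-\theta_i'}Q\Big)\ge\frac{mq}{12Q^2}. \tag{18}
$$

By (13), the last term is at least $cqB/\xi$. For large $Z_0$ it is therefore at least $12qB$.

**The control problems.** Take $A=[0,1]^{2q}$, and complete $a$ by a zero coordinate if $d$ is odd. Set $g=0$ and $c_a=0$.

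- For $\nu=1$, set $b_a=B^\alpha a$ and $\sigma=0$.
- For $\nu=2$, set $b_a=0$ and $\sigma_a=\operatorname{diag}\big(\sqrt{2B^\alpha a_i}\big)$.

In both cases $L_av^\theta=B^\alpha a\cdot M^\theta$. Define

$$
\psi_a^\theta=\partial_tv^\theta-B^\alpha a\cdot M^\theta+B^{1+\alpha}\sum_{i=1}^{2q}|a_i-a_i^\theta|^{1+1/\alpha},\qquad f_a^0=\max_{\theta\in\Theta}\psi_a^\theta,
$$

$$
\mathcal R^\theta=\min_{a\in A}\{L_av^\theta+f_a^0\}-\partial_tv^\theta,\qquad f_a^\theta=f_a^0-\mathcal R^\theta .
$$

Problem $\theta$ has the running cost $f_a^\theta$. By the definition of $\mathcal R^\theta$, the function $v^\theta$ is a classical solution of this problem.

We claim that

$$
\mathcal R^\theta=0\quad\text{outside }E_\theta. \tag{19}
$$

Since $f_a^0\ge\psi_a^\theta$, we have $\mathcal R^\theta\ge0$. Outside $E_\theta$, for $a=a^\theta$ and $\theta'\ne\theta$, the estimates (15) and (18) give

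$$
\psi_a^{\theta'}-\psi_a^\theta\le B^{1+\alpha}(4-12q+2q)<0 .
$$

For this control, therefore, $f_a^0=\psi_a^\theta=\partial_tv^\theta-L_av^\theta$. This proves (19).

**The assumptions.** By (13), each of the three terms of $\psi_a^\theta$ is at most $C\xi^{N-6}$ in absolute value. By (13) and (c), a derivative in $t$ or $x$ multiplies this bound by at most $C\xi^{-\ell-1}$. As $N\ge\ell+8$, the function $\psi_a^\theta$ and its gradient in $(t,x)$ are $O(\xi)$.

These bounds pass to maxima and minima, and so to $f_a^0$, $\mathcal R^\theta$ and $f_a^\theta$. The last condition of (11) gives the same bounds for $b_a$ and $\sigma_a$. All data extend by zero at $t=0$, and Assumption 1 holds for large $Z_0$. In particular $v^\theta$ is the viscosity solution, and (14) gives Assumption 3.

For Assumption 2, fix $(t,x)$. The Hamiltonian depends only on the pure derivatives of order $\nu$:

$$
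H(M)=\min_{a\in A}\{B^\alpha a\cdot M+f_a^\theta\}.
$$

Let $a^\pm$ be minimizers at $M\pm M'$, let $\bar a$ be their midpoint, and put $y_i=B^\alpha|a_i^+-a_i^-|/2$. For an exponent $k\ge2$, Clarkson's inequality reads

$$
\Big|\frac{u+u'}2\Big|^k+\Big|\frac{u-u'}2\Big|^k\le\frac{|u|^k+|u'|^k}2 .
$$

We apply it with $k=1+1/\alpha$ to each $\psi_a^{\theta'}$ and take the maximum over $\theta'$. This gives

$$
2f^\theta_{\bar a}\le f^\theta_{a^+}+f^\theta_{a^-}-2\sum_iy_i^{1+1/\alpha}.
$$

Using $\bar a$ as a control at $M$, we find

$$
2H(M)-H(M+M')-H(M-M')\le2\sum_i\big(y_i|M_i'|-y_i^{1+1/\alpha}\big)\le2\sum_i|M_i'|^{1+\alpha}.
$$

The right side is at most $2\|M'\|^{1+\alpha}$, so Assumption 2 holds.

**Counting the calls.** Let $\epsilon\le Z^{-N-1}$, and consider an algorithm that solves these problems with at most $n$ calls. By (16), the sign of its answer on problem $\theta$ is $\varsigma_\theta$ with probability at least $2/3$.

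Fix its random seed, and run it for at most $n$ calls with the running cost $f^0$. By (17), these calls meet at most $33^qn$ of the sets $E_\theta$. By (19), the algorithm makes this same run on every other problem $\theta$. The sign of its answer in that run is correct for at most half of $\Theta$.

Averaging over the seed and over $\theta$ gives

$$
\frac23\le\frac12+\frac{33^qn}{\#\Theta}.
$$

With (12), $q\ge d/3$ and $Q_0$ large, we obtain

$$
n\ge\frac1{12}\Big(\frac{Q^{1/4}}{66}\Big)^q\ge Q^{q/5}\ge Q^{d/15}. \tag{20}
$$

It remains to choose $Q$. Put $X=\epsilon^{-1/(2N+2)}$ and $Q=\lceil X\rceil$. If $\kappa$ is small, $d\ge2$ and $\epsilon\le d^{-1/\kappa}$, then $X\ge\max(Q_0,2Z_0d)$. Hence $Z\le X^2$, which means that $\epsilon\le Z^{-N-1}$. Then (20) gives $n\ge\epsilon^{-d/(30N+30)}$. ∎

**Remark 1.** Every finite $r$ is below $r^*$ when $\alpha$ is small. So without a hypothesis on the Hamiltonian, no order of mixed regularity gives a rate independent of $d$. Theorem 2 covers every interpolator, truncation and refinement rule, since it puts no restriction on the algorithm.

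### 6.2 A uniformly parabolic test case

Uniform parabolicity cannot replace Assumption 2 in the polynomial bound of Theorem 1.

**Theorem 3.** *There is an absolute constant $\eta_0>0$ such that, for every $r>0$, the following holds with some $\kappa=\kappa(r)>0$. Consider the problems that satisfy Assumptions 1 and 3 with $s=1$, in which $\sigma_a$ does not depend on $(t,x)$ and $\sigma_a\sigma_a^T\ge\eta_0I$. For $d\ge2$ and $0<\epsilon\le d^{-1/\kappa}$, solving them with accuracy $\epsilon$ needs at least $2^d$ calls.*

*Proof.* We repeat the construction with $\nu=2$, $\alpha=0$ and any $R>\max(r,3)$. Now $N=\ell(R-2)+3$, and we keep only the first two conditions of (11). The statements (12) to (18) are unchanged.

Fix $Q\ge\max(Q_0,2^{15})$ as a large absolute constant, and put $\eta_0=Q^{-4}$. Take $b_a=0$, $c_a=0$, $g=0$ and

$$
\sigma_a=\operatorname{diag}\big(\sqrt{2(a_i+\eta_0)}\big),\qquad \psi_a^\theta=\partial_tv^\theta-L_av^\theta .
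$$

Define $f^0$, $\mathcal R^\theta$ and $f^\theta$ as before. Assumptions 1 and 3 hold by the same estimates.

The formula for $\rho''$ gives $|M_i^\theta|\le C_3Qm$, where $C_3$ is absolute. Outside $E_\theta$, for $a=a^\theta$ and $\theta'\ne\theta$, it follows from (18) that

$$
L_a(v^{\theta'}-v^\theta)\ge\frac{mq}{12Q^2}-4C_3\eta_0qQm\ge\frac{mq}{24Q^2}\ge6B .
$$

By (15), this exceeds $\partial_t(v^{\theta'}-v^\theta)$. So (19) still holds. Then (20) gives $n\ge Q^{d/15}\ge2^d$ whenever $\epsilon\le(Z_0dQ)^{-N-1}$. For small $\kappa$, this covers all $\epsilon\le d^{-1/\kappa}$. ∎

**Remark 2.** The threshold $r^*$ is exact for the classes defined by Assumptions 1 to 3. The running costs of our test cases are only Lipschitz, and the threshold may be lower on smaller classes, such as those with smoother data or with both uniform parabolicity and Assumption 2. Theorem 1 concerns Algorithm 1 and does not prove convergence of the scheme of [14]. The exponents $p$ and $\kappa$ have not been optimized.
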